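\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\act}{\mathit{Act}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hn}{{\hat\nu}}
\newcommand{\tn}{{\tilde\nu}}

\begin{document}
\title{Learning Supermartingale Certificates\\ at the Statistical Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Supermartingale Certificates at the Statistical Limit}
\institute{}
\maketitle

\begin{abstract}
Exact value functions are known to yield supermartingale certificates for $\omega$-regular properties. Reinforcement learning, however, produces estimates, and an arbitrarily small error can invalidate an infinite-horizon guarantee. We show that certified learning is nevertheless possible on continuous state spaces, and we determine how much can be certified. We consider unknown Markov decision processes whose transition densities obey known upper bounds, which may also record invariants. From a simulator and an untrusted regression routine, our algorithm learns a policy and a certified lower bound on its satisfaction probability. With high confidence the bound is correct whatever the regression returns, and it can equal one. If the regression is accurate, then every bound that \emph{any} sound procedure establishes from $N$ samples is matched with polynomially many samples and regression calls. The polynomial involves $N$, the density bound and the number of actions, but no horizon, hitting time or smallest transition probability. For a fixed policy the algorithm runs in polynomial time, apart from the regression.
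\end{abstract}

\section{Introduction}

A supermartingale certificate reduces a statement about the infinite runs of a stochastic system to inequalities about a single step. Such certificates now cover all $\omega$-regular properties, both almost surely and quantitatively \cite{AGR24,AGR25,HMSZ25}, and complete proof rules are available \cite{AGIR26,KU26}. These rules presuppose that the transition kernel is known.

Reinforcement learning (RL) needs only a simulator, and reaches large state spaces through function approximation. Abate, Contro, Giacobbe, Mart\'inez-Su\~n\'e and Roy \cite{ACGMR26} showed that, for suitable rewards and under uniform recurrence bounds, the exact value function of an almost surely satisfying policy gives a Streett supermartingale. They proposed this as a route to certified RL. They left open what happens when the value function is estimated from data and approximated, and how a failed certificate can be diagnosed and corrected.

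Two obstacles stand in the way. First, certificates are fragile. Some of their inequalities are tight, and the others may have exponentially small slack, so an accurate estimate need not be a certificate. Second, some true statements cannot be certified at all, because a transition too rare to be observed can decide the outcome of an infinite run \cite{ABBJ22,YLC22}. Certificates for almost-sure reachability have recently been learned from samples, for a fixed policy on a finite state space \cite{ABM26}. We ask, for all $\omega$-regular objectives and for continuous state spaces, which bounds can be justified by data, and whether learned certificates attain them. We answer both questions for systems with bounded transition densities.

\begin{description}
\item[Learning] We reduce certified RL to polynomially many regressions (Theorem~\ref{thm:main}). The algorithm returns a policy and a number $p$. One supermartingale certificate proves that the policy succeeds with probability at least $p$. A second proves that no policy exceeds $p$ in some system statistically close to the true one. Neither relies on the quality of the regression.
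\item[Optimality] No sound procedure, whether or not it uses certificates, can certify more, up to a polynomial change in the number of samples and the cost of the regression (Theorem~\ref{thm:opt}). This holds on each individual system.
\item[Applications] Probability one is certified from polynomially many samples even when hitting times are exponential. For a fixed policy, knowledge of invariants is all that separates the certifiable probability from the true one (Section~\ref{sec:app}).
\end{description}

The central idea is that the data need only support the \emph{order} in which a value function ranks the states. The numerical values, which may require exponential precision, are computed exactly in a finite game.

\section{$\omega$-Regular Verification from Samples}

We work on the product of the environment with a deterministic parity automaton. Inequalities between measures are understood setwise.

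\begin{definition}[Model class]\label{def:class}
Let $\act$ be a finite set of actions, and let $S$ be a standard Borel space partitioned into measurable \emph{cells} $S^1,\dots,S^m$. Write $z(s)$ for the index of the cell of $s$. Each cell carries a priority $\chi(z)\in\mathbb N$ and an atomless probability measure $\nu_z$. Numbers $c_{zz'}\ge0$ define measures
\[
\kappa_z=\sum_{z'=1}^m c_{zz'}\,\nu_{z'}\qquad(0\le z\le m)
\]
of total mass at least one. The initial distribution is $\mu=\kappa_0$, of mass exactly one. The class $\K$ consists of all stochastic kernels $P$ such that
\[
P(\cdot\mid s,a)\le\kappa_{z(s)}\qquad\text{for all }s\in S,\ a\in\act .
\]
\end{definition}

The learner knows these data but not $P\in\K$. Put $\nu=\frac1m\sum_z\nu_z$ and $C=m\max(1,\max c_{zz'})$, so that $\kappa_z\le C\nu$ and $\nu_z\le C\nu$. Expectations over $(s,a)$ refer to $s\sim\nu$ and a uniform action.

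A bound of the form $P(\cdot\mid s,a)\le C\nu$ is a standard coverage assumption in RL with function approximation \cite{MS08,XJ21}. It imposes no continuity. The cells need not discretise the dynamics: at the coarsest, there is one for each label and automaton state. A zero coefficient records that a transition is impossible, because of the automaton or a known invariant. An unknown initial distribution is modelled by an extra initial cell, and a fixed policy by $|\act|=1$. A finite MDP is included by giving each state a dummy uniform coordinate and its own cell.

The specification $\varphi$ is the event that the least priority seen infinitely often is even. It is the conjunction, over odd $j$, of the Streett pairs $A_j=\{\chi=j\}$, $B_j=\{\chi<j\}$. Let $\val(P)=\sup_\pi\Pr^\pi_P(\varphi)$, where $\pi$ ranges over all randomised history-dependent policies.

\begin{definition}[Sound procedure]
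A \emph{query} either draws a state from some $\nu_z$, or draws a successor of a previously obtained state under a chosen action. A \emph{procedure} makes queries adaptively and outputs a number $p$. It is \emph{$\delta$-sound} if, for every $P\in\K$, it outputs $p>\val(P)$ with probability at most $\delta$.
\end{definition}

This access model allows whole trajectories and branching from visited states. A procedure may use unlimited computation and need not exhibit a policy.

\begin{definition}[Robust value]
Let $d(P,P')=\E\,\TV\big(P(\cdot\mid s,a),P'(\cdot\mid s,a)\big)$, where $\TV$ is total variation distance. Set
\[
\val_\eta(P)=\inf\{\val(P'):P'\in\K,\ d(P,P')\le\eta\},\qquad
\val_{0+}(P)=\sup_{\eta>0}\val_\eta(P).
\]
\end{definition}

Our certificates take finitely many values, indexed by \emph{levels} $1,\dots,K$. We identify a probability law $\lambda$ on levels with its tails $\lambda_i=\lambda(\{i,\dots,K\})$. For such laws only, $\lambda\le\lambda'$ means that $\lambda_i\le\lambda'_i$ for all $i$.

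\begin{definition}[Table]
Let $J$ be the set of odd priorities of cells, or the set of even ones. An odd, respectively even, \emph{table} consists of functions $V:\{1,\dots,K\}\to[0,1]$ and $W_j:\{1,\dots,K\}\to[0,\infty)$ for $j\in J$. A law $\lambda$ is \emph{admissible} at level $\ell$ in cell $z$ if $V(\ell)=1$, or if
\[
\E_\lambda V\le V(\ell)\quad\text{and}\quad
\E_\lambda W_j\le W_j(\ell)-\one_{\{j=\chi(z)\}}\ \text{ for all }j\in J,\ j\le\chi(z).
\]
\end{definition}

We omit the cell when it is that of the current state. An admissible law always satisfies $\E_\lambda V\le V(\ell)$. If all functions in a table are nondecreasing, admissibility is preserved when the law is lowered or the level is raised. If they are nonincreasing, it is preserved when the law is raised or the level is lowered.

The following rule is a form of the quantitative Streett supermartingales of \cite{AGR25}. Lemmas and propositions are proved in Appendix~\ref{app}.

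\begin{lemma}\label{lem:rule}
Fix a table and a measurable $\rho:S\to\{1,\dots,K\}$. Suppose that at each state $s$ a policy uses only actions $a$ for which the law of $\rho$ under $P(\cdot\mid s,a)$ is admissible at $\rho(s)$. Then the least priority seen infinitely often lies in $J$ with probability at most $\int V\circ\rho\,d\mu$.
\end{lemma}

An odd table thus bounds the probability of violation, and an even table that of satisfaction. If the bound of an odd table is zero, then $\{V\circ\rho=0\}$ is a supporting invariant and each $W_j\circ\rho$ is a Streett supermartingale in the sense of \cite{ACGMR26}.

\section{Learned Value Functions as Supermartingale Certificates}

We need two general facts. The first says that in a finite MDP all components of a certificate can be made monotone in one common order. We call the states of a finite MDP or game \emph{positions}, and the available successor distributions \emph{moves}. Given a map $r$ from positions to levels, the \emph{law} of a move is the law of $r$ under it.

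\begin{lemma}\label{lem:order}
In a finite MDP with priorities, let $v(x)$ be the maximal probability, from position $x$, that the least priority seen infinitely often lies in $J$. There are a level map $r$ and a nondecreasing table, with no more levels than positions, such that $V(r(x))=v(x)$ and the law of every move at $x$ is admissible at $r(x)$.
\end{lemma}

The second describes how far a limited perturbation can push a law upwards.

\begin{lemma}\label{lem:shift}
Let $q\le\kappa$ be finite measures on a space with a measurable level map $\rho$. Let $b\ge0$, and suppose that $\kappa$ has mass at least $1$ and $q$ has mass at least $1-b$. There is a probability measure $Q\le\kappa$ such that $(Q-q)_+$ has mass at most $b$ and
\[
Q(\rho\ge i)=\min\{1,\ q(\rho\ge i)+b,\ \kappa(\rho\ge i)\}\qquad\text{for all }i.
\]
If $q$ is a kernel, then $Q$ can be chosen to be a kernel.
\end{lemma}

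Function approximation enters through one interface.

\begin{definition}[Critic]
A \emph{critic} receives a measurable set $U\subseteq S$, given by a membership test, and returns a measurable $f:S\times\act\to[0,1]$. The answer is \emph{$\zeta$-accurate} if $\E\,|f(s,a)-P(U\mid s,a)|\le\zeta$.
\end{definition}

For example, a critic may fit a neural network to the labels $\one_U(s')$ of sampled transitions $(s,a,s')$. We count its queries separately.

\subsubsection*{The algorithm.}
Given $\eta,\delta\in(0,1)$, put
\[
\eps=\frac1{\lceil44C/\eta\rceil},\qquad
\tau=\frac{\eps^4}{48m|\act|},\qquad
\zeta=\frac\tau C,\qquad
R=\lfloor C/\zeta^2\rfloor+1 .
\]
The sample sizes $n,n_0,n_1$ are fixed in Lemma~\ref{lem:conc}, with $\eps n$ an integer. The algorithm maintains a function $g(s,a,y)\in[0,m\,c_{z(s)z(y)}]$, initially zero. It plays the role of a transition density with respect to $\nu$, although it need never approach the true one. For probability measures $\xi_z$ on the cells, with average $\xi$, write
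\[
G_\xi(U\mid s,a)=\int_U g(s,a,y)\,d\xi(y),\qquad
D_\xi(s,a)=\big(1-G_\xi(S\mid s,a)\big)_+ .
\]
The algorithm performs the following five steps for at most $R$ rounds, with fresh samples each time. If it has not returned by then, it reports failure.

\paragraph{Step 1: sample.}
Draw a set $Y_z$ of $n$ independent points from each $\nu_z$. Let $Y=\bigcup_zY_z$, let $\hn_z$ be uniform on $Y_z$, and let $\hat\kappa_z=\sum_{z'}c_{zz'}\hn_{z'}$.

\paragraph{Step 2: solve a finite game.}
The positions are the points of $Y$ and symbols $*_0,\dots,*_m$. Play starts at $*_0$, which is given the priority of an arbitrary cell. For $z\ge1$, position $*_z$ has priority $\chi(z)$ and stands for a state of $S^z$ about which the data say nothing.

At a position in $Y_z\cup\{*_z\}$ the controller chooses an action $a$. Let $q=G_\hn(\cdot\mid y,a)$ if the position is $y\in Y_z$, and $q=0$ if it is $*_z$. The adversary chooses a probability measure $Q\le\hat\kappa_z$ on $Y$ and a measure $0\le Q'\le Q$ such that
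\[
(Q-q)_+(Y)\le12C\eps+(1-q(Y))_+,\qquad Q'(Y_{z'})\le4\eps\,c_{zz'}\ \text{ for all }z' .
\]
The next position is $y'$ with probability $Q(y')-Q'(y')$, and $*_{z'}$ with probability $Q'(Y_{z'})$. These moves form a polytope, which is nonempty by Lemma~\ref{lem:shift}. Restricting the adversary to its vertices gives a finite turn-based stochastic parity game. Let $p$ be its value at $*_0$ for a controller with objective $\varphi$.

Call a level map $r$ on the positions \emph{proper} if $r(y)\le r(*_z)$ for all $y\in Y_z$. For such a map, for measures $\xi_z$ on the sets $Y_z$, and for $k\ge0$, define two laws by their tails:
\begin{align*}
\Gamma^k_\xi(z)_i&=\min\Big\{1,\ \sum_{z':\,r(*_{z'})\ge i}c_{zz'}\min\{1,\ \xi_{z'}(r\ge i)+k\eps\}\Big\},\\
\Lambda^k_\xi(s,a)_i&=\min\big\{\Gamma^k_\xi(z(s))_i,\ G_\xi(r\ge i\mid s,a)+D_\xi(s,a)+3kC\eps\big\}.
\end{align*}
Both tails are nonincreasing in $i$, equal $1$ at $i=1$, and are nondecreasing in $k$. The second is defined for every $s\in S$, sampled or not. We also set $\Lambda^k_\xi(*_z,a)=\Gamma^k_\xi(z)$. Primes indicate the same laws for a second map $r'$.

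\begin{lemma}\label{lem:game}
There are proper level maps $r,r'$, with at most $mn+m+2$ levels, and two tables with the following properties.
\begin{enumerate}
\item The first table is odd and nondecreasing, and $V(r(*_0))=1-p$. At every position $x$, the law $\Lambda^4_\hn(x,a)$ is admissible at $r(x)$ for some action $a$.
\item The second table is even and nonincreasing, with $V'(1)=1$ and $V'(r'(*_0))=p$. At every position $x$, the law $\Lambda'^{\,6}_\hn(x,a)$ is admissible at $r'(x)$ for all actions $a$.
\end{enumerate}
\end{lemma}

The algorithm computes these objects. From now on, admissibility refers to the first table for unprimed objects and to the second for primed ones.

\paragraph{Step 3: extend to all states.}
Let $\tn_z$ be the empirical measure of $n_0$ independent draws from $\hn_z$. Define
\begin{align*}
\rho(s)&=\min\{\ell:\ \ell\ge r(*_{z(s)})\text{, or }\Lambda^3_\tn(s,a)\text{ is admissible at $\ell$ for some }a\},\\
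\rho'(s)&=\max\{\ell\le r'(*_{z(s)}):\ \Lambda'^{\,7}_\tn(s,a)\text{ is admissible at $\ell$ for all }a\}.
\end{align*}
Let $\pi(s)$ be the first action for which $\Lambda^3_\tn(s,a)$ is admissible at $\rho(s)$, or a default action if there is none. We call the sets $\{\rho\ge i\}$ and $\{\rho'\ge i\}$ \emph{upper sets}. They form two chains, each containing $S$. Passing to the smaller sample gives them short descriptions, which prevents overfitting to $Y$.

\paragraph{Step 4: test.}
For each chain and each integer $0\le t\le1/\eps$, select the smallest and the largest upper set with $\hn$-measure in $[t\eps,(t+1)\eps)$, if there is one. This selects at most $8/\eps$ sets. For a set $U$ let
\[
\Delta_U(s,a)=P(U\mid s,a)-G_\nu(U\mid s,a).
\]
For each selected $U$, estimate $\E\Delta_U^2$ by the average of $n_1$ independent copies of
\[
\big(\one_U(s')-g(s,a,y')\one_U(y')\big)\,\big(\one_U(s'')-g(s,a,y'')\one_U(y'')\big).
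\]
Here $s,y',y''\sim\nu$ and the uniform action $a$ are independent, and $s',s''$ are independent successors of $(s,a)$. If all estimates are at most $5\tau$, \emph{return} $\pi$ and $p$, together with the level maps and tables.

\paragraph{Step 5: repair.}
Otherwise, send to the critic a set $U$ whose estimate exceeds $5\tau$, and receive $f$. Let $u(s,a)\in\{-1,1\}$ be the sign of $f(s,a)-G_\hn(U\mid s,a)$. Replace $g(s,a,y)$ by $g(s,a,y)+\zeta\,u(s,a)\one_U(y)$, clipped to $[0,m\,c_{z(s)z(y)}]$.

\medskip
All the probabilistic estimates that we need are collected in one lemma.

\begin{lemma}\label{lem:conc}
There are $n,n_0,n_1$, polynomial in $C$, $|\act|$, $1/\eta$ and $\log(1/\delta)$, such that for every $P\in\K$ and every critic the following hold in all rounds, with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For all upper sets $U$ and all $z,s,a$, both $|\hn_z(U)-\nu_z(U)|$ and $|G_\hn(U\mid s,a)-G_\nu(U\mid s,a)|$ are at most $\zeta/2\le\eps$.
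\item[(b)] $\Lambda^{k-1}_\hn(s,a)\le\Lambda^k_\tn(s,a)\le\Lambda^{k+1}_\hn(s,a)$ for all $s,a$ and $k\ge1$, and likewise for $\Lambda'$.
\item[(c)] Every estimate in Step 4 has error at most $\tau$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
The number of queries and critic calls of the algorithm is polynomial in $C$, $|\act|$, $1/\eta$ and $\log(1/\delta)$. For every $P\in\K$ and every critic, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item \textbf{Soundness:} if it returns $(\pi,p)$, then $\Pr^\pi_P(\varphi)\ge p$.
\item \textbf{Tightness:} if it returns $(\pi,p)$, then some $P'\in\K$ has $d(P,P')\le\eta$ and $\val(P')\le p$. In particular, $p\ge\val_\eta(P)$.
\item \textbf{Termination:} if all answers of the critic are $\zeta$-accurate, then it returns.
\end{enumerate}
Both $\Pr^\pi_P(\varphi)\ge p$ and $\val(P')\le p$ are witnessed by certificates that satisfy Lemma~\ref{lem:rule} at every state.
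\end{theorem}

The test never looks at the entries of the tables. It shows that, outside a small exceptional set, the true law of the next level is close to the predicted one. Raising the exceptional states to the levels of the positions $*_z$ turns this approximate statement into exact stochastic dominance. Monotonicity then transfers every inequality without loss, so no error accumulates along a run.

\begin{proof}[Theorem~\ref{thm:main}]
The count follows from the bounds on $R,n,n_0,n_1$. We work on the event of Lemma~\ref{lem:conc}.

\paragraph{The exceptional set.}
Consider a round in which the algorithm returns. Then $\E\Delta_U^2\le6\tau$ for every selected $U$. Let $X$ be the set of states $s$ such that $|\Delta_U(s,a)|>\eps$ for some selected $U$ and some $a$. Markov's inequality gives
\[
\nu_z(X)\le m|\act|\cdot\frac8\eps\cdot\frac{6\tau}{\eps^2}=\eps\qquad\text{for all }z.
\]
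Every upper set $U$ lies between selected sets $U^-\subseteq U^+$, and $\nu(U^+\setminus U^-)\le3\eps$ by (a). Since $0\le g\le C$, we have $\Delta_{U^-}-3C\eps\le\Delta_U\le\Delta_{U^+}+3C\eps$. Using (a) again, for all upper sets $U$, all $s\notin X$ and all $a$,
\begin{equation}\label{eq:close}
|P(U\mid s,a)-G_\hn(U\mid s,a)|\le5C\eps,\qquad D_\hn(s,a)\le5C\eps .
\end{equation}
The second inequality follows from the first with $U=S$.

\paragraph{Soundness.}
By (b), $\Lambda^3_\tn(s,a)\le\Lambda^4_\hn(s,a)\le\Gamma^4_\hn(z(s))$. Lemma~\ref{lem:game} therefore gives $\rho\le r$ on $Y$. It also shows that $\Lambda^3_\tn(s,a)$ is always admissible at $r(*_{z(s)})$. Hence $\Lambda^3_\tn(s,\pi(s))$ is admissible at $\rho(s)$ for every $s$.

Define $\bar\rho(s)=r(*_{z(s)})$ for $s\in X$, and $\bar\rho(s)=\rho(s)$ otherwise. If $i>r(*_z)$, then $\nu_z(\bar\rho\ge i)=0$. For every $i$,
\[
\nu_z(\bar\rho\ge i)\le\nu_z(\rho\ge i)+\eps\le\hn_z(\rho\ge i)+2\eps\le\hn_z(r\ge i)+2\eps .
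\]
So under any probability measure bounded by $\kappa_z$, the law of $\bar\rho$ is at most $\Gamma^2_\hn(z)$, and is admissible at $r(*_z)$. This verifies the hypothesis of Lemma~\ref{lem:rule} on $X$. For $z=0$ it gives $\int V\circ\bar\rho\,d\mu\le1-p$.

Now let $s\notin X$. From $P(X\mid s,a)\le C\eps$, from \eqref{eq:close}, and from $\rho\le r$ on $Y$,
\[
P(\bar\rho\ge i\mid s,a)\le P(\rho\ge i\mid s,a)+C\eps\le G_\hn(r\ge i\mid s,a)+6C\eps .
\]
Thus the law of $\bar\rho$ under $P(\cdot\mid s,a)$ is at most $\Lambda^2_\hn(s,a)\le\Lambda^3_\tn(s,a)$. For $a=\pi(s)$ it is admissible at $\rho(s)=\bar\rho(s)$. Lemma~\ref{lem:rule} yields $\Pr^\pi_P(\varphi)\ge p$.

\paragraph{Tightness.}
By (b), $\Lambda'^{\,7}_\tn\ge\Lambda'^{\,6}_\hn$, so Lemma~\ref{lem:game} gives $\rho'\ge r'$ on $Y$. As $\nu_z$ is atomless, each cell has a subset of $\nu_z$-measure $9\eps$ on which $\rho'$ is no larger than on the rest of the cell. Let $X'$ be the union of these subsets and $X$. Define $\bar\rho'(s)=r'(*_{z(s)})$ for $s\in X'$, and $\bar\rho'(s)=\rho'(s)$ otherwise. Then $\bar\rho'\ge\rho'$, and for $i\le r'(*_z)$,
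\[
\nu_z(\bar\rho'\ge i)\ge\min\{1,\nu_z(\rho'\ge i)+9\eps\}\ge\min\{1,\hn_z(r'\ge i)+8\eps\}.
\]
Consequently,
\begin{equation}\label{eq:cap}
\kappa_z(\bar\rho'\ge i)\ge\Gamma'^{\,8}_\hn(z)_i\qquad\text{for all }i\text{ and }0\le z\le m.
\end{equation}
Define $P'(\cdot\mid s,a)$ by applying Lemma~\ref{lem:shift} to $q=P(\cdot\mid s,a)$, $\kappa=\kappa_{z(s)}$ and the level map $\bar\rho'$. Take $b=1$ on $X'$ and $b=34C\eps$ elsewhere. Then $P'\in\K$ and $d(P,P')\le10\eps+34C\eps\le\eta$.

For $s\in X'$, \eqref{eq:cap} shows that the law of $\bar\rho'$ under $P'(\cdot\mid s,a)$ is at least $\Gamma'^{\,6}_\hn(z(s))$. It is therefore admissible at $\bar\rho'(s)$. For $s\notin X'$, \eqref{eq:close} and $\rho'\ge r'$ on $Y$ give
\[
P(\bar\rho'\ge i\mid s,a)+34C\eps\ \ge\ G_\hn(r'\ge i\mid s,a)+D_\hn(s,a)+24C\eps .
\]
Together with \eqref{eq:cap}, this shows that the law is at least $\Lambda'^{\,8}_\hn(s,a)\ge\Lambda'^{\,7}_\tn(s,a)$. It is therefore admissible at $\rho'(s)=\bar\rho'(s)$.

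Both cases hold for every action, so Lemma~\ref{lem:rule} applies to every policy in $P'$. Using \eqref{eq:cap} for $z=0$, we conclude that
\[
\val(P')\le\int V'\circ\bar\rho'\,d\mu\le V'(r'(*_0))=p .
\]

\paragraph{Termination.}
Let $g^*(s,a,y)\in[0,m\,c_{z(s)z(y)}]$ be a jointly measurable density of $P$ with respect to $\nu$. Let $\Phi=\E\int(g^*-g)^2\,d\nu(y)$. Initially $\Phi\le C$, because $g^*\le C$ and $g^*$ integrates to one.

In Step 5 we have $\E\Delta_U^2>4\tau$ and $|\Delta_U|\le C$, so $\E|\Delta_U|>4\zeta$. The function $\hat\Delta=f-G_\hn(U\mid\cdot)$ satisfies $\E|\hat\Delta-\Delta_U|\le3\zeta/2$. Since $u$ is its sign,
\[
\E[u\Delta_U]\ge\E|\Delta_U|-2\,\E|\hat\Delta-\Delta_U|\ge\zeta .
\]
Clipping does not increase the distance to $g^*$. The updated value of $\Phi$ is therefore at most $\Phi-2\zeta\,\E[u\Delta_U]+\zeta^2\le\Phi-\zeta^2$. As $R\zeta^2>C$, Step 5 cannot be executed $R$ times. \qed
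\end{proof}

For running time, assume that the $c_{zz'}$ are rational. Charge unit cost for a query, a critic call, and an evaluation of $z(s)$ or a comparison with a value of a returned function $f$.

\begin{proposition}\label{prop:time}
The algorithm runs in polynomial time, apart from finding optimal strategies in at most $R$ games with $mn+m+1$ positions. If $|\act|=1$, it runs in polynomial time. In all cases $\pi$, $\rho$ and $\rho'$ can be evaluated in polynomial time.
\end{proposition}

Our second result shows that the robust value is all that data can justify.

\begin{theorem}\label{thm:opt}
On any $P\in\K$, a $\delta$-sound procedure with at most $N$ queries outputs a number above $\val_\eta(P)$ with probability at most $\delta+N^2C|\act|\eta$.

Consequently, suppose that on $P$ some such procedure outputs at least $x$ with probability greater than $2\delta$. Run the algorithm with $\eta=\delta/(N^2C|\act|)$ and a $\zeta$-accurate critic. With probability at least $1-\delta$ it returns $(\pi,p)$ with $\Pr^\pi_P(\varphi)\ge p\ge x$. Its number of queries and critic calls is polynomial in $N$, $C$, $|\act|$ and $1/\delta$.
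\end{theorem}

The competing procedure may be designed for the particular system $P$, as long as it is sound on $\K$. If the critic is regarded as an untrusted prover, the theorem says that supermartingale certificates simulate every sound statistical argument with polynomial overhead.

\begin{proof}[Theorem~\ref{thm:opt}]
Let $P'\in\K$ with $d(P,P')\le\eta$, and put $e(s)=\sum_a\TV(P(\cdot\mid s,a),P'(\cdot\mid s,a))$. Each obtained state has law at most $C\nu$, so $e$ has expectation at most $C|\act|\eta$ at that state. Couple the executions on $P$ and $P'$ query by query. The probability that they first differ at a given query is at most the expected sum of $e$ over all states obtained on $P$, hence at most $NC|\act|\eta$. The outputs therefore differ with probability at most $N^2C|\act|\eta$.

By soundness on $P'$, the output on $P$ exceeds $\val(P')$ with probability at most $\delta+N^2C|\act|\eta$. Letting $\val(P')$ decrease to $\val_\eta(P)$ proves the first claim. Under the hypothesis of the second, it forces $\val_\eta(P)\ge x$, and Theorem~\ref{thm:main} applies. \qed
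\end{proof}

It remains to supply a critic. Let $\mathcal F$ be a class of $[0,1]$-valued functions with pseudo-dimension $\dim\mathcal F$, subject to the usual measurability conventions. With confidence $1-\beta$, least squares over $\mathcal F$ has excess risk at most $\alpha$ after a number of samples polynomial in $\dim\mathcal F$, $1/\alpha$ and $\log(1/\beta)$ \cite{AB99}. Taking $\alpha=\zeta^2/2$ and sharing the failure probability among the rounds gives the following.

\begin{corollary}\label{cor:ls}
Suppose that each function $P(U\mid\cdot,\cdot)$ lies within $L^2$-distance $\zeta/2$ of $\mathcal F$. With a least-squares critic, and with probability at least $1-\delta$, the algorithm returns $(\pi,p)$ with
\[
\val_\eta(P)\le p\le\Pr\nolimits^\pi_P(\varphi).
\]
The total number of queries is polynomial in $C$, $|\act|$, $1/\eta$, $\dim\mathcal F$ and $\log(1/\delta)$. If the supposition is false, the algorithm may report failure, but with the same confidence any returned pair satisfies both inequalities.
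\end{corollary}

For instance, let $P(\cdot\mid s,a)=\sum_{i\le k}\phi_i(s,a)\mu_i$, where the distributions $\mu_i$ are unknown and the weights $\phi_i$ are computed by an unknown ReLU network of known size. Then $P(U\mid\cdot,\cdot)$ is computed by such a network with one more linear layer. The cost is polynomial in $C$ and the size of the network, with no further dependence on the dimension of $S$.

In the limit, no approximation assumption is needed.

\begin{corollary}\label{cor:limit}
Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ have finite pseudo-dimensions, and let their union be $L^2$-dense among the $[0,1]$-valued functions. There is an algorithm that emits pairs $(\pi,p)$ such that, for every $P\in\K$, with probability at least $1-\delta$, all pairs satisfy $\Pr^\pi_P(\varphi)\ge p$ and the supremum of the bounds $p$ is at least $\val_{0+}(P)$. Conversely, a $\delta$-sound procedure, even with no fixed query budget, outputs more than $\val_{0+}(P)$ with probability at most $\delta$.
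\end{corollary}

\begin{proof}
For each $k,l\ge1$ apply Corollary~\ref{cor:ls} with $\eta=1/k$, the class $\mathcal F_l$ and failure probability $\delta2^{-k-l}$. A kernel with bounded density is a Hilbert--Schmidt operator, so the functions $P(U\mid\cdot,\cdot)$ form a totally bounded subset of $L^2$. For each $k$, the supposition of Corollary~\ref{cor:ls} therefore holds for all large $l$.

For the converse, make the procedure output $0$ when it attempts more than $N$ queries. It remains $\delta$-sound. Apply Theorem~\ref{thm:opt}, let $\eta\to0$, and then let $N\to\infty$. \qed
\end{proof}

\section{Bounds on the Certified Probability}\label{sec:app}

We now compare the robust value with the true one. Call a union of cells \emph{closed} if $c_{zz'}=0$ whenever $S^z$ is inside it and $S^{z'}$ is outside.

\begin{proposition}\label{prop:variant}
Let $I$ be closed, let $\pi$ be a deterministic stationary policy, and let $H\ge1$ be an integer and $\theta\in(0,1]$. Assume, for every odd priority $j$:
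\begin{enumerate}
\item \textbf{Absorbing set:} $O_j\subseteq I$ is closed, possibly empty, and disjoint from $A_j$.
\item \textbf{Progress:} there is a bounded measurable $h_j:I\to\mathbb N$ with $\{h_j=0\}\subseteq B_j\cup O_j$. From every $s\in I$ with $h_j(s)>0$, a state with smaller $h_j$ is reached within $H$ steps with probability at least $\theta$.
\end{enumerate}
If $HC|\act|\eta\le\theta^2/10$, then $\val_\eta(P)\ge\Pr^\pi_P(S_H\in I)-HC|\act|\eta$. If moreover $\mu(I)=1$, then $\val_\eta(P)=1$.
\end{proposition}

The learner need not know $\pi$ or $h_j$. The first reward design of \cite{ACGMR26} assumes a known invariant $I$ and known absorbing sets $O_j$. If the expected hitting time of $B_j\cup O_j$ is at most $\bar H$ on $I$, take for $h_j$ the indicator of its complement, with $H=\lceil2\bar H\rceil$ and $\theta=1/2$. Probability one is then certified at a cost polynomial in $\bar H$. However, the range of $h_j$ does not appear in the proposition, so the cost can be far smaller than the hitting time.

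\begin{example}
Take one action, a cell $S^1$ of priority $0$ and a cell $S^2$ of priority $1$, so that $\varphi$ asks for recurrence of $S^1$. Let $\mu=\nu_1$. The cell $S^2$ is divided into unknown regions $E_1,\dots,E_L$ of equal measure, and $E_{L+1}=S^1$. From $E_i$ with $i\le L$, the system moves to a random point of $E_{i+1}$ or of $E_1$, with probability $1/2$ each. From $S^1$ it moves to a random point of $E_1$. The learner knows only the bounds $c_{zz'}=L$ for $z\ge1$, so $C=2L$.

The expected time from $E_1$ to $S^1$ is at least $2^L$. Hence a Streett supermartingale with values in $[0,1]$ has decrease constant at most $2^{-L}$, and a run of polynomial length almost never returns to $S^1$. Nevertheless, Proposition~\ref{prop:variant} applies with $I=S$, $h_1=L+1-i$ on $E_i$, $H=1$ and $\theta=1/2$. It gives $\val_\eta(P)=1$ for $\eta=1/(80L)$. With an accurate critic, almost-sure recurrence is certified in time polynomial in $L$. \qed
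\end{example}

In general $\val_{0+}(P)$ can be smaller than $\val(P)$, since samples cannot exclude a rare exit from a region. For a fixed policy this is the only obstruction.

\begin{proposition}\label{prop:inv}
Let $|\act|=1$ and $P\in\K$. There are at most $m+1$ absorbing sets of $P$ with the following property. If the cells are refined along them and the coefficients leaving them are set to zero, then $P$ belongs to the resulting class and satisfies $\val_{0+}(P)=\val(P)$ in it.
\end{proposition}

Finally, a continuous analogue of a known transition graph with a smallest transition probability gives near-optimal control at a polynomial rate.

\begin{proposition}\label{prop:pac}
If $P(\cdot\mid s,a)\ge\theta\,\nu_{z'}$ whenever $c_{z(s)z'}>0$, where $\theta>0$, then
\[
\val_\eta(P)\ge\val(P)-96\,m\,C^3|\act|\,\theta^{-3}\,\eta .
\]
\end{proposition}

With Corollary~\ref{cor:ls}, this is a probably approximately correct (PAC) learning guarantee that is polynomial in $m$ and $1/\theta$, although the outcome of a run may remain undecided for a time exponential in $m$.

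\section{Related Work}

\paragraph{Supermartingale certificates.}
Streett supermartingales were introduced in \cite{AGR24}, and quantitative rules followed in \cite{AGR25,HMSZ25}. Kura and Unno \cite{KU26} characterised their generalised form by expected visit counts and developed lexicographic variants; Lemma~\ref{lem:order} uses both ideas. Proposition~\ref{prop:inv} is a bounded-density relative of the absorbing-region decomposition of \cite{AGIR26}. The progress condition of Proposition~\ref{prop:variant} is a probabilistic variant in the sense of \cite{MM05}. Neural certificates have been trained and then checked against a known model \cite{LZCH22}. The connection with value functions in \cite{ACGMR26} is the starting point of this work.

\paragraph{Learning in finite MDPs.}
PAC guarantees for unbounded temporal objectives depend on information such as the transition graph, a smallest transition probability or a recurrence time \cite{FT14,AKW19,BGJS20,PST24}, and without it they are impossible \cite{ABBJ22,YLC22}. Closest to our work, Akshay, Bansal and Mahla \cite{ABM26} learn ranking supermartingales for almost-sure reachability under a fixed policy. Their sample bound is polynomial in the number of states and in $D/(p_{\min}/2)^D$, where $D$ is the largest distance to the target. When every state can be sampled, Theorem~\ref{thm:main} and Proposition~\ref{prop:variant} give a bound polynomial in the number of states and $1/p_{\min}$, with sample means as the critic.

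\paragraph{Data-driven verification in continuous spaces.}
Sampling-based abstractions partition the state space and attach confidence sets to the transitions \cite{Bad23,GBLL25}. Their asymptotic behaviour is studied in \cite{ZS26,ISMDP26}, and \cite{Sam26} surveys this area together with data-driven certificates. We know of no earlier result that treats all $\omega$-regular objectives with general function approximation, or that compares the certified bound with that of every sound procedure.

\paragraph{Techniques.}
The construction adapts several known ideas. Orders on positions determine solutions of simple stochastic games \cite{GH08} and worst cases of interval MDPs \cite{GLD00}. Random grids for dynamic programming are due to Rust \cite{Rust97}. Extending a labelling through a subsample is a method of property testing \cite{GGR98}. The estimator in Step 4 is double sampling \cite{Baird95}, and level sets of candidate value functions are used for validation in \cite{XJ21}. The termination argument is that of weak regularity and multicalibration \cite{TTV09,HKRR18}. Lower envelopes as the limit of one-sided inference appear in \cite{Don88}. What is new here is the pair of monotone certificates that transfer exactly from the sampled game to the true system and to a nearby one, and the resulting optimality theorem.

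\section{Towards Practical Certified Reinforcement Learning}

Under a density bound, learned supermartingale certificates establish everything that can be established from simulation, with polynomial overhead. A failed test identifies a set whose probability is mispredicted, and each regression on such a set makes a fixed amount of progress. A disappointing bound comes with a nearby system that explains it.

\paragraph{On the density bound.}
The constant $C$ can be exponential in the dimension, for example under small additive noise, and deterministic continuous dynamics are excluded. Polynomial dependence on $C$ is unavoidable in $\K$. Take two cells of priorities $0$ and $1$, with $\mu=\nu$ and $c_{zz'}=c\ge1$ for $z\ge1$. The kernel $P(\cdot\mid s)=\nu$ has value $1$. Turning a set of $\nu_2$-measure $1/c$ into a trap gives a kernel in $\K$ of value $0$. Since $N$ queries meet that set with probability at most $N/c$, a $\delta$-sound procedure outputs $p>0$ on $P$ with probability at most $\delta+2N/C$.

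\paragraph{On the certificate.}
The map $\bar\rho$, which is valid at every state, differs from the returned map $\rho$ only on the exceptional set $X$. The algorithm bounds the measure of $X$ without locating it. Neither the policy nor the bound depends on its location. If the kernel is later made available, $X$ is given by an explicit formula.

\paragraph{Open questions.}
The bounds $\kappa_z$ must hold for all actions, so a controlled invariant has to be enforced by restricting the actions beforehand. We do not prove optimality for action-dependent bounds, nor against procedures that may query states they have never sampled. The results are theoretical: the degrees of the polynomials are large, and for control the algorithm must solve stochastic parity games. Sharp rates and a practical implementation remain open.

\appendix
\section{Proofs}\label{app}

\paragraph{Standard facts.}
In a finite turn-based stochastic parity game, both players have optimal deterministic memoryless strategies \cite{CJH04}. In a finite MDP, the positions visited infinitely often almost surely form an end component, and within any end component some strategy stays forever and visits all its positions infinitely often almost surely. The maximal expected number of visits to a set before a stopping set is reached is finite if the former meets no end component that avoids the latter \cite{dA97,BK08}.

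\begin{proof}[Lemma~\ref{lem:rule}]
The process $V(\rho(S_t))$ is a supermartingale with values in $[0,1]$. It therefore reaches $1$ with probability at most $\int V\circ\rho\,d\mu$.

Fix $j\in J$ and a time $t_0$. Stop at the first $t\ge t_0$ at which the priority is below $j$ or $V(\rho(S_t))=1$. Until then, $W_j(\rho(S_t))$ is a nonnegative supermartingale that loses at least $1$ in expectation at each visit to priority $j$. The expected number of these visits is at most $\max W_j$, so their number is almost surely finite.

This holds for all $j$ and $t_0$. Hence almost every run on which $V\circ\rho$ never equals $1$, and which sees some $j\in J$ infinitely often, also sees a smaller priority infinitely often. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:order}]
The objective does not depend on finite prefixes, so no move increases $v$ in expectation. For $j\in J$, let $w_j(x)$ be the maximal expected number of visits to priority $j$ before reaching a position with smaller priority or with $v=1$. An end component that avoids these positions cannot contain priority $j$, since $v$ would then equal $1$ on it. So $w_j$ is finite. At a position with $v<1$ and priority at least $j$, no move increases $w_j$ in expectation. If the priority equals $j$, every move decreases it by at least $1$.

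Let the \emph{$j$-key} of $x$ be the tuple consisting of $v(x)$ followed by the values $w_i(x)$ for $i\in J$, $i\le j$, in increasing order of $i$. Order such tuples lexicographically. Let $r(x)\in\{1,\dots,K\}$ be the rank of the full tuple $(v(x),(w_i(x))_{i\in J})$ among the $K$ distinct ones, and let $r_j(x)$ be the rank of the $j$-key. With $\theta$ a positive lower bound on the nonzero transition probabilities, set
\[
V(r(x))=v(x),\qquad W_j(r(x))=(2/\theta)^{K}-(2/\theta)^{K-r_j(x)} .
\]
These functions are well defined, nonnegative and nondecreasing.

Consider a move at a position $x$ with $v(x)<1$ and priority at least $j$. If the $j$-key is almost surely unchanged, so is $W_j$; this cannot happen when the priority equals $j$. Otherwise, take the first component of the $j$-key that is not almost surely unchanged. It does not increase in expectation, so it decreases with positive probability. Thus $r_j$ decreases with probability at least $\theta$. The expectation of $(2/\theta)^{K-r_j}$ after the move is then at least twice its current value, which is at least $1$. Hence $W_j$ decreases by at least $1$ in expectation. \qed
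\end{proof}

\begin{proof}[Lemma~\ref{lem:shift}]
Go through the levels from the highest to the lowest. At level $i$, add to $q$ the largest fraction of the restriction of $\kappa-q$ to $\{\rho=i\}$ that keeps the total added mass at most $b$. The result $q'$ satisfies $q\le q'\le\kappa$ and $q'(\rho\ge i)=\min\{q(\rho\ge i)+b,\kappa(\rho\ge i)\}$. In particular it has mass at least $1$.

Go down the levels again, retaining at each the largest fraction of $q'$ that keeps the retained mass at most $1$. This gives $Q$. All fractions are Borel functions of the masses of the levels, which proves the claim about kernels. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:game}]
Let $r$ be any proper level map, and fix a position $x\in Y_z\cup\{*_z\}$ and an action $a$.

\emph{Every move has law at most $\Lambda^6_\hn(x,a)$.} The positions $Y_{z'}\cup\{*_{z'}\}$ contribute nothing to the $i$-th tail if $r(*_{z'})<i$. Otherwise they contribute at most $c_{zz'}\min\{1,\hn_{z'}(r\ge i)+4\eps\}$. The tail is also at most
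\[
Q(r\ge i)+Q'(Y)\le q(r\ge i)+(1-q(Y))_++16C\eps .
\]

\emph{Some move in the polytope has law at least $\Lambda^4_\hn(x,a)$.} Let $L$ consist of $4\eps n$ points of lowest level from each $Y_{z'}$. Let $\bar r$ equal $r(*_{z'})$ on $L\cap Y_{z'}$ and $r$ elsewhere on $Y$. Then $\bar r\ge r$, and
\[
\hn_{z'}(\bar r\ge i)=\min\{1,\hn_{z'}(r\ge i)+4\eps\}\qquad\text{for }i\le r(*_{z'}).
\]
Obtain $Q$ from Lemma~\ref{lem:shift}, applied to $q\le\hat\kappa_z$, the map $\bar r$ and $b=12C\eps+(1-q(Y))_+$. Let $Q'$ be the restriction of $Q$ to $L$. This is a move. Its law is that of $\bar r$ under $Q$, which is at least $\Lambda^4_\hn(x,a)$.

Note also that every move at $y\in Y_z$ belongs to the polytope at $*_z$.

For part 1, fix an optimal memoryless strategy of the controller. Apply Lemma~\ref{lem:order} to the adversary's MDP, with the odd priorities. Then $V(r(*_0))=1-p$. Admissibility is preserved by mixing, so it holds for all moves in the polytope of the chosen action. Replace $r(y)$ by $\min\{r(y),r(*_z)\}$ for $y\in Y_z$. This only lowers laws, and a lowered position remains admissible because its moves are moves at $*_z$. The map is now proper, and the second claim above gives part 1.

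For part 2, fix an optimal memoryless strategy of the adversary, which selects a move for each position and action. Apply Lemma~\ref{lem:order} to the controller's MDP, with the even priorities. Reverse the order of the levels. Add a new lowest level at which $V'=1$ and each $W'_j$ takes its maximum. The table is nonincreasing, $V'(r'(*_0))=p$, and every position and action has a move with admissible law. For $z\ge1$, raise $r'(*_z)$ to the maximum of $r'$ on $Y_z\cup\{*_z\}$. This only raises laws, and a raised $*_z$ can use a move of a position attaining the maximum. The map is now proper, and the first claim gives part 2. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:conc}]
Condition on all earlier rounds, so that $g$ is fixed. It suffices to make each of (a), (b), (c) fail with probability at most $\delta/(3R)$.

Let the \emph{type} of a state $s$ consist of $z(s)$ and the signs $u(s,a)$, for all actions and all earlier rounds. There are at most $T=m2^{R|\act|}$ types. By induction on the rounds, $g(s,a,y)$ depends only on $a$ and the types of $s$ and $y$, and every upper set is a union of types.

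\paragraph{Part (c).}
Given $(s,a)$, the two factors of the estimator are independent, have mean $\Delta_U(s,a)$, and are bounded by $C$ in absolute value. By Hoeffding's inequality, $n_1=O(C^4\tau^{-2}\log(R/(\eps\delta)))$ suffices.

\paragraph{Part (b).}
Condition also on $Y$, which fixes $r$ and $r'$. Apply Hoeffding's inequality, with a union bound over levels, cells, types and actions. For some $n_0=O(\eps^{-2}\log(nT|\act|R/\delta))$ we obtain, with the required probability,
\[
|\tn_z(r\ge i)-\hn_z(r\ge i)|\le\eps,\qquad
|G_\tn(r\ge i\mid s,a)-G_\hn(r\ge i\mid s,a)|\le C\eps
\]
for all $i,z,s,a$, and likewise for $r'$. The case $i=1$ gives $|D_\tn-D_\hn|\le C\eps$. Now (b) follows from the definitions.

\paragraph{Part (a).}
We exhibit a small family $\mathcal U$, determined by $g$ alone, that contains all upper sets. By monotonicity of the tables, membership in $\{\rho\ge i\}$ for $i\ge2$ is decided by the condition of Step 3 at the single level $\ell=i-1$. Membership in $\{\rho'\ge i\}$ is decided at $\ell=i$.

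Consider the list of $M=mn_0+m+1$ levels formed by those of the subsample points, those of $*_1,\dots,*_m$, and $\ell$. The laws in Step 3 are supported on this list. Their masses are determined by the types of the subsample points and the relative order of the listed levels. Including the choice of chain, there are at most $2T^MM^M$ possibilities for these data.

Once they are fixed, the upper set is determined by the signs of at most $T|\act|(m+2)$ affine functions of the table entries at the listed levels. There are at most $(m+1)M$ such entries. Since $k$ affine functions on $\mathbb R^l$ have at most $(2k+1)^l$ sign patterns, we may take
\[
|\mathcal U|\le1+2\,T^MM^M\big(2T|\act|(m+2)+1\big)^{(m+1)M}.
\]
Hoeffding's inequality, with a union bound over $\mathcal U$, cells, types and actions, gives (a) as soon as $n$ exceeds a constant multiple of $C^2\zeta^{-2}\log(|\mathcal U|\,T|\act|R/\delta)$. This quantity is polynomial in the stated parameters and in $\log n$. A polynomial $n$ therefore satisfies the requirement. \qed
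\end{proof}

\begin{proof}[Proposition~\ref{prop:time}]
The type of a state is computed round by round. In each round, we compute its values of $g$ against the stored sample points, its membership in the set $U$, and its new signs $u$. The same data are stored for the sample points. This takes polynomially many operations on rationals of polynomial length, provided the tables have polynomial length.

Each move polytope is a projection of a rational polytope of polynomial description. So the nonzero coordinates of its vertices are at least $2^{-\mathrm{poly}}$, which serves as $\theta$ in Lemma~\ref{lem:order}. Linear programming decides whether a position has a move supported in a given set, and which successors such moves can reach. Hence the usual end-component algorithm \cite{BK08} runs in polynomial time. Apply it, for each $j\in J$, to the positions of priority at least $j$. This finds all positions in end components whose least priority lies in $J$.

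The function $v$ is the maximal probability of reaching those positions. It and the $w_j$ are the least nonnegative solutions of their Bellman inequalities. These are linear programs whose separation problem is linear optimisation over the move polytopes. They are therefore solvable exactly in polynomial time \cite{GLS88}. Given the optimal strategies, the tables are thus computed in polynomial time.

If $|\act|=1$, the game is the adversary's MDP. The end components found above are disjoint or nested. In each maximal one, choose moves of maximal support that stay inside it. Elsewhere, choose moves of maximal support among those that preserve $v$ in expectation. This is an optimal memoryless strategy, computable by linear programming. Its moves need not be vertices, which is immaterial in Lemma~\ref{lem:game}. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:variant}]
Let $P'\in\K$ with $d(P,P')\le\eta$. Put $\bar\eta=C|\act|\eta$ and let $e(s)$ be the total variation distance between the two kernels at $(s,\pi(s))$. The expectation of $e$ under any law bounded by $C\nu$ is at most $\bar\eta$. So the laws of the first $H$ steps differ by at most $e(s)+H\bar\eta$ from a state $s$, and by at most $H\bar\eta$ from $\mu$.

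Let $X=\{e>\theta/4\}$. Each step of $P'$ lands in $X$ with probability at most $4\bar\eta/\theta\le1/2$. From $s\in I\setminus X$ with $h_j(s)>0$, the kernel $P'$ reaches within $H$ steps a state outside $X$ with smaller $h_j$, with probability at least
\[
\theta-\theta/4-H\bar\eta-4H\bar\eta/\theta\ \ge\ \theta/4 .
\]
The set $I$ is absorbing for $P'$, and $h_j$ is bounded. Hence from every state of $I$, the set $B_j\cup O_j$ is reached in bounded time with probability bounded away from zero. It is therefore visited infinitely often almost surely. Since $O_j$ is absorbing for $P'$ and avoids $A_j$, the pair $(A_j,B_j)$ is satisfied. So $\varphi$ holds almost surely from every state of $I$ under $P'$ and $\pi$. Both claims follow. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:inv}]
Let $f(s)$ be the probability of $\varphi$ from $s$. For odd $j$, let $f_j(s)$ be the probability of never visiting $A_j$. The sets $I=\{f=1\}$ and $O_j=I\cap\{f_j=1\}$ are absorbing.

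For any measurable $F:S\to[0,1]$ there is $\gamma>0$ with $\nu(1-\gamma<F<1)\le1/(2C)$. Each step avoids this set with probability at least $1/2$. Hence almost every run with $F(S_t)\to1$ visits $\{F=1\}$ infinitely often.

By L\'evy's zero--one law, $f(S_t)\to\one_\varphi$ almost surely, so $\Pr(S_H\in I)\to\val(P)$. By the same law, $f_j(S_t)\to1$ on almost all runs that visit $A_j$ finitely often; see \cite[Lemma 3.2]{AGIR26}. Thus the hitting time $\tau_j$ of $B_j\cup O_j$ is almost surely finite from every state of $I$. By dominated convergence,
\[
\sup_{s\in I}\Pr\nolimits_s(\tau_j>t+1)\le C\int_I\Pr\nolimits_y(\tau_j>t)\,d\nu(y)\longrightarrow0 .
\]

Split the cells along $I$ and the $O_j$, and discard the null pieces, which are almost surely never entered. Condition each $\nu_z$ on the pieces, and split the coefficients so that the measures $\kappa_z$ are unchanged. Then set to zero the coefficients that leave $I$ or some $O_j$. The kernel $P$ obeys the new bounds. For all large $H$, Proposition~\ref{prop:variant} applies with $\theta=1/2$ and $h_j$ the indicator of the complement of $B_j\cup O_j$. Let $\eta\to0$ and then $H\to\infty$. \qed
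\end{proof}

\begin{proof}[Proposition~\ref{prop:pac}]
Write $z\to z'$ if $c_{zz'}>0$. Under $P$ and any policy, a run almost surely enters a bottom strongly connected component of this graph and visits all its cells infinitely often. So the optimal value $h(s)$ is the maximal probability of reaching an accepting bottom component. It is measurable and satisfies the Bellman equation. Let $\pi$ choose a maximising action.

Let $P'\in\K$ with $d(P,P')\le\eta$, and write $P,P'$ also for the kernels under $\pi$, so that $Ph=h$. Define $e$ and $\bar\eta$ as in the proof of Proposition~\ref{prop:variant}. Put $L=2C/\theta$ and $b=6mL^2\bar\eta/\theta$. The claimed error is $4b$, so we may assume $b<1/4$. Then $L\bar\eta\le\theta/2$ and $\bar\eta\le\theta^2/10$.

Let $\mu_t$ be the law of $S_t$ under $P'$. As in that proof, from a state outside $X=\{e>\theta/4\}$ each edge is taken, landing outside $X$, with probability at least $\theta/4$; and $X$ is left with probability at least $1/2$. So runs of $P'$ also end in a bottom component and visit all its cells infinitely often. Hence $\int h\,d\mu_t\to\Pr^\pi_{P'}(\varphi)$, and it suffices to show $\int h\,d\mu_t\ge\int h\,d\mu-4b$ for all $t$.

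\paragraph{The laws remain spread out.}
We claim that $\mu_t\le L\,\mu_t(S^z)\,\nu_z$ on each $S^z$. This holds for $t=0$. Assume it at time $t$, and put $M_t(z')=\sum_{z\to z'}\mu_t(S^z)$. Since $\int e\,d\nu_z\le\bar\eta$,
\begin{equation}\label{eq:flow}
\mu_{t+1}(S^{z'})\ge(\theta-L\bar\eta)M_t(z')\ge\theta M_t(z')/2 .
\end{equation}
Also $\mu_{t+1}\le CM_t(z')\nu_{z'}$ on $S^{z'}$, which gives the claim at time $t+1$.

\paragraph{The total error.}
Let $\lambda_z=\sum_{z\to z'}\nu_{z'}$, so that $\theta\lambda_z\le P(\cdot\mid s)\le C\lambda_z$ for $s\in S^z$. Choose $x_z\in[0,1]$ with $\int(h-x_z)\,d\lambda_z=0$, and let $\sigma_z=\int|h-x_z|\,d\lambda_z\le m$.

From $Ph=h$ we get $|h-x_z|\le C\sigma_z$ on $S^z$. If $z\to z'$, then $h$ varies by at most $2C\sigma_{z'}$ on $S^{z'}$, and its $\nu_{z'}$-mean is within $\sigma_z$ of $x_z$. Hence, for every $1$-Lipschitz $\psi$ and every $s\in S^z$,
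\[
|(P'-P)(\psi\circ h)(s)|\le2e(s)\Big(\sigma_z+2C\sum_{z\to z'}\sigma_{z'}\Big).
\]
Let $\Sigma_T=\sum_{t<T}\sum_z\mu_t(S^z)\sigma_z$. Integrating, and using the claim and \eqref{eq:flow}, we obtain
\begin{align*}
\sum_{t<T}\int|(P'-P)(\psi\circ h)|\,d\mu_t&\le2L\bar\eta\,(\Sigma_T+2L\Sigma_{T+1})\\
&\le6L^2\bar\eta\,(\Sigma_T+m)=:E_T .
\end{align*}

\paragraph{A convex potential.}
Take $\psi(x)=\frac1m\sum_z|x-x_z|$, which is $1$-Lipschitz and maps $[0,1]$ to itself. For $s\in S^z$, apply Jensen's inequality to all terms except the $z$-th. This gives
\[
P(\psi\circ h)(s)-\psi(h(s))\ge\frac2m\min\big\{P(h-x_z)_+(s),\,P(h-x_z)_-(s)\big\}\ge\frac{\theta\sigma_z}m .
\]
Telescoping $\int\psi\circ h\,d\mu_t$ yields $\theta\Sigma_T/m\le1+E_T$. Therefore $E_T\le b(2+E_T)$, and so $E_T\le4b$. Finally, taking $\psi(x)=x$ and telescoping gives $\int h\,d\mu_T\ge\int h\,d\mu-E_T\ge\val(P)-4b$. \qed
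\end{proof}

\end{document}
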